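\documentclass[10pt,oneside]{amsart}
\usepackage{times,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\def\PP{\mathbb P}\def\QQ{\mathbb Q}\def\RR{\mathbb R}\def\ZZ{\mathbb Z}
\def\CC{\mathbb C}\def\TT{\mathbb T}\def\GG{\mathbb G}
\def\XX{\mathcal X}\def\FF{\mathcal F}\def\MM{\mathcal M}\def\LL{\mathcal L}
\def\nn{\mathcal N}\def\ee{\mathcal E}\def\rr{\mathcal R}\def\bb{\mathcal B}
\def\lam{\lambda}\def\eps{\varepsilon}
\def\var{\operatorname{var}}\def\cov{\operatorname{cov}}
\def\tr{\operatorname{tr}}\def\diag{\operatorname{diag}}
\def\ip#1#2{\langle #1,#2\rangle}

\begin{document}

\title[Large sparse tables]{Conditioned Poisson distributions\\ and goodness of fit in large sparse tables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Log-linear model, multi-way table, conditional test, Pearson's statistic, deviance, Poisson counts, contour deformation}

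\begin{abstract}\normalsize
The paper finds the limiting conditional distribution of Pearson's statistic, given the sufficient margins, for every unsaturated hierarchical log-linear model with a fixed number of factors and a growing number $q$ of cells. The fitted counts must be within a constant factor of a product table. They may tend to zero, provided they are large compared with $q^{-1/2}$ and the margins are large compared with $\log(q+\text{sample size})$. The limit is normal, with an explicit variance and a mean that can be expanded to any order. One consequence is a sharp threshold for the usual $\chi^2$ test of no $k$-factor interaction in an $n^k$ table with comparable means, $k\ge4$: the expected counts must be large compared with $n^{k/2-2}$. The proofs represent a conditioned Poisson table, up to a very small error, as a mixture of independent Poisson tables with complex means.
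\end{abstract}
\maketitle

\section{Introduction}

Hartigan, Pollard and Tatikonda (2011) recognized that the second moment calculation of Achlioptas and Naor (2005), for colorings of a random graph, is a question about Pearson's statistic for a table of Poisson counts with fixed margins. They answered it by strengthening a theorem of Haberman (1974), which says that Poisson counts under linear constraints behave like normal variables under the same constraints. Both results keep the table fixed and send every expected count to infinity. When the factors have many levels the situation is quite different. Most cells may be empty, and there may be almost as many constraints as observations. In this paper we find what replaces the $\chi^2$ approximation for such tables.

More precisely, let $\XX=\prod_{i\le k}\{1,\dots,n_i\}$ be a table with $q$ cells, where $k$ is fixed and each $n_i\ge2$. For $J\subseteq\{1,\dots,k\}$, call a set $\{y\in\XX:y_J=x_J\}$ a \emph{$J$-slice}. A hierarchical model is specified by a nonempty family $\FF$ of proper subsets of $\{1,\dots,k\}$. The $F$-slices with $F\in\FF$ are the \emph{marginal slices}. Their indicator functions span a subspace $\MM$ of $\RR^\XX$, of dimension~$d$. Write $\LL$ for the space of tables that sum to zero over each marginal slice.

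Under $\PP$ let the counts $Y_x$ be independent Poisson$(\lam_x)$, with $\lam_x>0$. We use the same symbol for a probability measure and its expectation. Our subject is
$$
X^2:=\sum\nolimits_x (Y_x-\lam_x)^2/\lam_x\qquad\text{under}\qquad \QQ:=\PP(\,\cdot\mid Y\in\lam\oplus\LL).
$$
If the data have means $\mu$ with $\log\mu\in\MM$, and $\lam$ is the maximum likelihood fit, then $\QQ$ is the distribution of the table given its observed margins. It is the null distribution for the exact test of the model.

Define $\lam(S):=\sum_{x\in S}\lam_x$ and $\nu:=\lam(\XX)$ and $N:=q+\nu$. Let $b$ be the smallest value of $\lam(S)$ over the marginal slices. We consider sequences of tables for which
\begin{gather}
\ZZ^\XX\cap(\lam\oplus\LL)\ne\emptyset,\label{A1}\\
\tau\le \lam_x/(\nu\pi_x)\le1/\tau\quad\text{for all $x$, for some product probability $\pi$ on $\XX$},\label{A2}\\
b/\log N\to\infty,\label{A3}
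\end{gather}
with $\tau>0$ fixed. Assumption~\eqref{A1} is automatic for a fitted table. Assumption~\eqref{A2} bounds the interactions but not the main effects. Call $\lam$ \emph{balanced} if $\pi$ can be taken uniform.

Put $\ip f{f'}:=\sum_x\lam_xf_xf'_x$ and $\|f\|^2:=\sum_x\lam_x|f_x|^2$. The orthogonal projection onto $\MM$ has the form $(Pf)_x=\sum_y\Gamma_{xy}\lam_yf_y$, with $\Gamma$ symmetric and nonnegative definite. Define
$$
\bar P:=I-P,\qquad r:=\bar P(1/\lam),\qquad g_x:=\Gamma_{xx}.
$$

\begin{theorem}\label{pearson}
Suppose \eqref{A1}--\eqref{A3} hold, $q\to\infty$ and $\sqrt q\,\min_x\lam_x\to\infty$. Define
$$
s^2:=2(q-d)+\|r\|^2 .
$$
Then, under $\QQ$, the variable $(X^2-\QQ X^2)/s$ converges in distribution to $N(0,1)$, with convergence of all moments.
\end{theorem}

\begin{theorem}\label{mean}
Under \eqref{A1}--\eqref{A3},
$$
\QQ X^2=q-d-\tfrac12\ip rg+B+O\Bigl(\nu b^{-3}+b^{-2}\sum\nolimits_x\lam_x|r_x|\Bigr),
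$$
where $B:=\tfrac34\|\bar Pg\|^2+\tfrac12\|g\|^2-\tfrac12\sum_{x,y}\lam_x\lam_y\Gamma_{xy}^3$. For each fixed $\ell$, recursion~\eqref{recursion} below expresses $\QQ X^2$ in terms of $\lam$ and $\Gamma$ with error $O(Nb^{-\ell})$.
\end{theorem}

For example, Theorem~\ref{pearson} covers the model of no three-factor interaction in a balanced $n\times n\times n$ table as soon as the average count is large compared with $(\log n)/n$. The sample size need then be only slightly larger than $d\log d$.

There is little room in the growth conditions. If an $n^k$ table has independent Poisson counts with equal means, $\FF$ has a nonempty member, and the smallest expected margin is below $\frac12\log n$, then with probability tending to one some margin is zero and no positive fit exists. If $\lam$ is constant then $X^2$ lives on a lattice of span $2/\lam$, while $s$ is of order $\sqrt q$. The conclusion of Theorem~\ref{pearson} then forces $\lam\sqrt q\to\infty$.

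The term $B$ vanishes in the limit for a fixed table. For a large table it can ruin the usual test, even when all the expected counts tend to infinity.

\begin{corollary}\label{threshold}
Fix $k\ge4$, let $n_1=\dots=n_k=n\to\infty$, and let $\FF$ consist of all sets of size $k-1$. Suppose the counts are independent Poissons with balanced means $\mu$, whose average is $\bar\mu\ge1$, and $\log\mu\in\MM$. Consider the test that computes $X^2$ from the maximum likelihood fit and rejects above the upper $\alpha$ point of $\chi^2_{(n-1)^k}$.
\begin{enumerate}
\item[(i)] If $n^{k/2-2}/\bar\mu\to0$, the rejection probability tends to $\alpha$.
\item[(ii)] If the means are all equal and $n^{k/2-2}/\bar\mu\to a\in[0,\infty]$, it tends to the probability that a $N(0,1)$ variable exceeds $z_\alpha-\binom k2a/\sqrt2$, where $z_\alpha$ is the upper $\alpha$ point of $N(0,1)$.
\end{enumerate}
\end{corollary}

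Thus a nominal 5\% test in a four-way table with every expected count equal to five has limiting size about 21\%. In a five-way table with equal means $1\le\bar\mu=o(\sqrt n)$, it rejects the true model with probability tending to one.

Normal limits for sparse tables go back at least to Morris (1975), for a single multinomial. The work closest to ours is by McCullagh (1985, 1986), who argued for the conditional test and approximated its cumulants. For a fixed number of parameters, the variance $s^2$ and the correction $-\frac12\ip rg$ are essentially his. Osius and Rojek (1992) proved unconditional limit theorems, also with a fixed number of parameters. Koehler (1986) allowed that number to grow, for models whose fitted values have a closed form. Haberman (1977) treated estimates and comparisons of nested models when cell counts are small. For general models the distribution $\QQ$ is usually explored by simulation (Diaconis and Sturmfels 1998). We know of no earlier limit theorem for it that covers models without a closed form, in sparse tables with this many parameters.

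The difficulty also shows up in the work on local limit theorems in high dimension. The general theorem of Kuperberg, Lovett and Peled (2017) needs a total count of order at least $d^6$. The Edgeworth approximation of Barvinok and Hartigan (2010) needs bounded correction terms, whereas ours are typically of order $d/b$. Isaev (2025) controls longer cumulant series for complex integrands, once the integral has been confined to a small box. For us that confinement is a large part of the problem.

Section~\ref{facts} records some facts about hierarchical models. Section~\ref{heuristics} explains why $\QQ$ should resemble a mixture of Poisson tables with complex means, and states a rigorous version, Theorem~\ref{mixture}. Section~\ref{limits} deduces the results above. It also proves conditional normality for other additive statistics, including the deviance of a balanced table, when single cells are small compared with the margins. The proof of Theorem~\ref{mixture}, which is the heart of the paper, is in Section~\ref{delicate}.

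\section{Facts about hierarchical models}\label{facts}

The positive constants $C$ and $c$ may change from line to line. They depend only on $k$ and $\tau$ and, in Section~\ref{limits}, on the order of the moment being discussed.

For cells $x,y$ and sets $I\subseteq J$, let $x^I$ be the cell that agrees with $y$ on $J\setminus I$ and with $x$ elsewhere. The mixed difference
$$
\Delta_Jf(x,y):=\sum\nolimits_{I\subseteq J}(-1)^{|J\setminus I|}f(x^I)
$$
annihilates every function of $x_F$ unless $F\supseteq J$. By M\"obius inversion, a real table $f$ belongs to $\MM$ if and only if $\Delta_Jf\equiv0$ for each $J$ contained in no member of $\FF$. Note also that $q-d\ge\prod_i(n_i-1)\ge2^{-k}q$.

Let $\GG$ be either $\RR$ or $\RR/2\pi\ZZ$, with $|\cdot|$ the distance to zero. For a slice $S$, define $\MM_S(\GG)$ as the group of all sums $\sum_jt_j1_{S_j}$, with $t_j\in\GG$ and $S_j$ ranging over the marginal slices contained in~$S$. Thus $\MM_\XX(\RR)=\MM$. Define
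$$
e_S(f)^2:=\sum\nolimits_{x\in S}\lam_x|f_x|^2/\lam(S).
$$
The first Lemma says that a table is uniformly small if it cannot be much reduced on any one slice. Its proof adapts the cone argument for coboundary expansion (Linial and Meshulam 2006; Gromov 2010).

\begin{lemma}\label{local}
Assume~\eqref{A2}. Suppose $f\in\MM_\XX(\GG)$ satisfies $e_S(f)\le A\,e_S(f+\eta)+\delta$ for every slice $S$ and every $\eta\in\MM_S(\GG)$ with $\|f+\eta\|_\infty\le2^k\|f\|_\infty$. Then $\|f\|_\infty\le C_A\delta$, where $C_A$ depends only on $A$, $k$ and $\tau$.
\end{lemma}

\begin{proof}
We bound $e_S(f)$ for $J$-slices by induction on $|J|$. For $J=\emptyset$ take $\eta=-f$. Otherwise fix a cell $y$ and put $\eta(x)=-1_S(x)\Delta_Jf(x,y)$. Only the components of $f$ with $F\supseteq J$ contribute, so $\eta\in\MM_S(\GG)$. Also
$$
|f(x)+\eta(x)|\le\sum\nolimits_{I\subsetneq J}|f(x^I)|\qquad\text{for $x\in S$},
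$$
which makes $\eta$ an allowed choice. If $x\sim\pi(\cdot\mid S)$ and $y\sim\pi$ independently, then $x^I\sim\pi(\cdot\mid S_I)$, where $S_I$ is the $I$-slice that contains~$S$. By~\eqref{A2}, some $y$ therefore gives $e_S(f+\eta)\le C\max_{I\subsetneq J}e_{S_I}(f)$, which completes the inductive step. The slices with $|J|=k$ are the single cells.
\end{proof}

\begin{lemma}\label{projection}
Assume~\eqref{A2}. There is a constant $K$, depending only on $k$ and $\tau$, for which
\begin{enumerate}
\item[(i)] $\sum_y|\Gamma_{xy}|\lam_y\le K$ for every $x$;
\item[(ii)] each $f\in\MM$ can be written as $\sum_{F\in\FF}f_F(x_F)$ with $\sum_F\|f_F\|^2\le K\|f\|^2$;
\item[(iii)] $|\Gamma_{xy}|\le K/b$ for all $x,y$. Moreover $\sum_x\lam_xg_x=d$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose $\|a\|_\infty\le1$ and $f=Pa$. Each $\eta\in\MM_S(\RR)$ belongs to $\MM$ and vanishes off~$S$, so $e_S(f-a)\le e_S(f+\eta-a)$. Thus $e_S(f)\le e_S(f+\eta)+2$, and Lemma~\ref{local} gives~(i).

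For (ii), group the terms of the orthogonal analysis of variance decomposition of $f$ in $L^2(\pi)$, then invoke~\eqref{A2}.

The row $\Gamma_x$ belongs to $\MM$ and $\ip{\Gamma_x}f=f_x$ for $f\in\MM$. Hence $\Gamma_{xy}=\ip{\Gamma_x}{\Gamma_y}$ and $g_x=\sup_{f\in\MM}f_x^2/\|f\|^2$. The bound in (iii) follows from (ii) and the inequality $bf_F(x_F)^2\le\|f_F\|^2$. The sum in (iii) is the trace of~$P$.
\end{proof}

The next Lemma transfers our assumptions from the true means to the fitted ones. See Fienberg and Rinaldo (2012) for the general problem of existence of the fit.

\begin{lemma}\label{mle}
Suppose the counts are independent Poissons with means $\mu$ that satisfy \eqref{A2} and~\eqref{A3}, and $\log\mu\in\MM$. With probability tending to one the maximum likelihood fit $\lam$ exists, and $\max_x|\log(\lam_x/\mu_x)|\to0$ in probability.
\end{lemma}

\begin{proof}
Construct $P$ and $\Gamma$ from $\mu$, and put $\zeta=\Gamma(Y-\mu)$. Each $\zeta_x$ is a linear combination of centered Poissons whose coefficients and variance are bounded by $K/b$. Bernstein's inequality and~\eqref{A3} give $\|\zeta\|_\infty\to0$ in probability. When $\|\zeta\|_\infty$ is small, the map $f\mapsto\zeta-P(e^f-1-f)$ sends $\{f\in\MM:\|f\|_\infty\le2\|\zeta\|_\infty\}$ into itself, by Lemma~\ref{projection}(i). At a fixed point $P(e^f-1)=\zeta$. That is, $\mu e^f-Y\in\LL$, which is the likelihood equation.
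\end{proof}

\section{Heuristics and an outline of the proofs}\label{heuristics}

The group $\TT:=\MM/(\MM\cap2\pi\ZZ^\XX)$ is a torus, which we identify with $\MM_\XX(\RR/2\pi\ZZ)$ and equip with its uniform distribution. By~\eqref{A1}, for each integer table $y$ the function $f\mapsto\exp(i\sum_xf_x(y_x-\lam_x))$ is a character of $\TT$. It is trivial exactly when $y\in\lam\oplus\LL$.

For a function $T$ of the counts with at most polynomial growth, and $\theta\in\CC^\XX$, define
$$
\widehat T(\theta):=\PP\,T(Y)\prod\nolimits_xL_x(\theta_x)\qquad\text{where } L_x(t):=\exp\bigl(itY_x-\lam_x(e^{it}-1)\bigr).
$$
This function is entire and $2\pi$-periodic in each variable. When $i\theta$ is real it is the expectation of $T$ for independent Poisson counts with means $\lam_xe^{i\theta_x}$. We think of it in that way for all~$\theta$. Fourier inversion gives
\begin{equation}\label{inversion}
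\PP\,T(Y)\{Y\in\lam\oplus\LL\}=\int_\TT\widehat T(f)e^{\Phi(f)}\,df,
\end{equation}
where $\Phi(\theta):=\sum_x\lam_x\varphi(\theta_x)$ and $\varphi(t):=e^{it}-1-it$.

Let $\xi$ have the standard normal distribution $\nn$ on $(\MM,\|\cdot\|)$, so that its covariance matrix is~$\Gamma$. If we could replace $\Phi(f)$ by $-\|f\|^2/2$ we would get $\QQ T\approx\nn\,\widehat T(\xi)$. For Pearson's statistic,
\begin{equation}\label{Xhat}
\widehat{X^2}(\theta)=q+\sum\nolimits_x(w_x+\lam_xw_x^2)\qquad\text{where }w_x:=e^{i\theta_x}-1.
\end{equation}
The approximation $w\approx i\xi$ would then give the familiar mean $q-\nn\|\xi\|^2=q-d$.

The replacement is not legitimate when $d$ is much larger than $b$. Each constraint contributes an error of order $1/b$ to the exponent, so one expects the integral of $|e^\Phi|$ to exceed the integral of $e^\Phi$ by a factor like $e^{cd/b}$. On the other hand, moving a single marginal slice far from zero costs only a factor like~$e^{-cb}$. Bounds on the modulus of the integrand are then too weak to confine the integral to a neighborhood of the origin.

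Our remedy is to move the whole torus into the complexification $\MM_\CC$, so that the integrand becomes almost exactly a multiple of the normal density near the origin. After that, taking absolute values loses almost nothing.

\begin{theorem}\label{mixture}
There are constants $\rho_0$ and $C_0$, depending only on $k$ and $\tau$, with the following property. Suppose \eqref{A1} and~\eqref{A2} hold, $0<\rho\le\rho_0$ and $\rho^2b\ge C_0\log N$. Then $\PP\{Y\in\lam\oplus\LL\}>0$, and there is a smooth map $\Psi:\MM\to\MM_\CC$ such that, with $\Theta:=\xi+\Psi(\xi)$,
\begin{enumerate}
\item[(i)] $\|\Psi(f)\|_\infty\le\rho$ and $\|\Psi'(f)\eta\|\le\rho\|\eta\|$ for all $f,\eta\in\MM$, and $\|\Psi(0)\|^2\le Cd/b$;
\item[(ii)] $(\nn|\Theta_x|^p)^{1/p}\le C\sqrt{p/b}$ for all $x$ and all $p\ge1$;
\item[(iii)] for every $T$ of polynomial growth,
$$
|\QQ T-\nn\,\widehat T(\Theta)|\le e^{-c\rho^2b}\sup\{|\widehat T(\theta)|:\|\operatorname{Im}\theta\|_\infty\le\rho\}.
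$$
\end{enumerate}
\end{theorem}

In effect, given $\xi$ the counts are independent, with complex means $\lam_xe^{i\Theta_x}$. An additive statistic can then be studied through its cumulants given~$\xi$. Those cumulants are smooth functions of a Gaussian vector, which we control by a Poincar\'e inequality.

Complex Poisson mixtures were used by Gardiner and Chaturvedi (1977) for chemical master equations. Deformation of contours to remove oscillation is also known in mathematical physics; see Sj\"ostrand and Wang (1999) and Alexandru et al.\ (2022). Our construction of $\Psi$ by power series is in the spirit of the trivializing maps of L\"uscher (2010) and the transport maps of Guionnet and Shlyakhtenko (2014).

\section{Limit theory for goodness-of-fit statistics}\label{limits}

Throughout this Section assume \eqref{A1}--\eqref{A3}, and apply Theorem~\ref{mixture} with $\rho$ tending to zero so slowly that $\rho^2b/\log N\to\infty$. The factor $e^{-c\rho^2b}$ is then smaller than every power of $1/N$. For functions of $\xi$, the symbols $o(\cdot)$ and $O(\cdot)$ refer to the $L^p(\nn)$ norm, for each fixed~$p$. We extend $\ip\cdot\cdot$ bilinearly to complex tables.

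Put $z_x=e^{i\Theta_x}$ and $w=z-1$. We have $\|\xi\|_\infty=O(\sqrt{(\log q)/b})=o(1)$ and $\|\xi\|^2\sim\chi^2_d$ and $|w_x-i\Theta_x|\le C|\Theta_x|^2$. Part (i) of the Theorem therefore gives
\begin{equation}\label{wfacts}
\|w\|_\infty=o(1)\qquad\text{and}\qquad\|w-i\xi\|=o(\sqrt q).
\end{equation}
We will use the Gaussian Poincar\'e inequality in the following form (Pisier 1986): for $p\ge1$, the $L^p(\nn)$ norm of $A-\nn A$ is at most a constant, depending only on $p$, times the $L^p(\nn)$ norm of the length of the gradient of~$A$.

For $T=\sum_xT_x(Y_x)$, let $\kappa_j(\theta)$ be the sum over $x$ of the $j$th cumulants formed from the moments $\PP\,T_x^iL_x(\theta_x)$. The usual relation between moments and cumulants gives, for each constant $m$, an identity between formal power series,
\begin{equation}\label{bell}
\sum\nolimits_{j\ge0}\widehat{(T-m)^j}\,t^j/j!=\exp\Bigl(-mt+\sum\nolimits_{j\ge1}\kappa_jt^j/j!\Bigr).
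\end{equation}

\begin{lemma}\label{moments}
Let $m=\nn\kappa_1(\Theta)$ and $s>0$. Suppose that $|\kappa_j(\theta)|/s^j\le\exp(o(\rho^2b))$ for each~$j$, uniformly for $\|\operatorname{Im}\theta\|_\infty\le\rho$, and that
$$
\frac{\kappa_1(\Theta)-m}s=\zeta+o(1),\qquad\frac{\kappa_2(\Theta)}{s^2}=1-\var\zeta+o(1),\qquad\frac{\kappa_j(\Theta)}{s^j}=o(1)\quad\text{for }j\ge3,
$$
where $\zeta$ is a real function of $\xi$ with zero mean, bounded variance, and higher cumulants that tend to zero. Then the $\QQ$ moments of $(T-\QQ T)/s$ converge to those of $N(0,1)$.
\end{lemma}

\begin{proof}
By~\eqref{bell} and the first assumption, Theorem~\ref{mixture}(iii) applies to $((T-m)/s)^j$ with error $o(1)$. By~\eqref{bell} and H\"older's inequality, $\QQ((T-m)/s)^j/j!$ then differs by $o(1)$ from the coefficient of $t^j$ in the formal series $\nn\exp(t\zeta+(1-\var\zeta)t^2/2)$. That coefficient converges to the corresponding coefficient of $e^{t^2/2}$. The case $j=1$ lets us replace $m$ by $\QQ T$.
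\end{proof}

\begin{proof}[Proof of Theorem~\ref{pearson}]
On the conditioning event, $Y-\lam$ has zero ordinary inner product with $P(1/\lam)$. Thus $X^2=q+T$, where
$$
T_x:=\bigl((Y_x-\lam_x)^2-Y_x\bigr)/\lam_x+r_x(Y_x-\lam_x).
$$
Drop the subscript $x$, and center at the new mean by writing $Z=Y-\lam z$. Then
$$
T_x=(Z^2-Y)/\lam+aZ+\lam w(w+r)\qquad\text{where }a:=2w+r .
$$
The variables $Z$ and $Z^2-Y$ are the first two Charlier polynomials for the Poisson$(\lam z)$ distribution. They are centered and uncorrelated, with variances $\lam z$ and $2\lam^2z^2$. Such polynomial identities extend from positive to complex $z$. Hence
$$
\kappa_1=\ip w{w+r},\qquad\kappa_2=2\sum\nolimits_xz_x^2+\ip{za}a .
$$

Recall that $s^2\ge cq+\|r\|^2$. By~\eqref{wfacts}, both $a$ and $za$ are within $o(s)$ of $2i\xi+r$ in norm. As $\ip r\xi=0$,
$$
\kappa_2=2q+\|r\|^2-4\|\xi\|^2+o(s^2)=s^2-2d+o(s^2).
$$
The derivative of $\kappa_1(\Theta)+\|\xi\|^2$ along a unit vector $\eta\in\MM$ equals
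$$
\ip{iza}{\eta'}+2\ip\xi\eta\qquad\text{where }\eta':=\eta+\Psi'(\xi)\eta\in\MM_\CC .
$$
We have $\ip r{\eta'}=0$ and $\|\eta'-\eta\|\le\rho$, so the supremum of this derivative over $\eta$ is $o(s)$. The Poincar\'e inequality gives $(\kappa_1-m)/s=\zeta+o(1)$ with $\zeta=(d-\|\xi\|^2)/s$. This $\zeta$ has variance $2d/s^2$, and its $j$th cumulant is $O(d/s^j)$.

For $j\ge3$ use the diagram formula (Peccati and Taqqu 2011, Chapter~7). The joint cumulant of $i$ copies of $Z^2-Y$ and $j-i$ copies of $Z$ is a sum of terms $(\lam z)^l$. There is one term for each partition into $l$ blocks of an array with $i$ rows of length two and $j-i$ rows of length one, such that the blocks connect all the rows, no block is a singleton, and no block meets a row twice. These three requirements imply, in turn, that $l\le i+1$, that $2l\le i+j$, and that $l\ge2$ if $i\ge1$.

The corresponding contribution to $\kappa_j$ is a multiple of $\lam^{l-i}z^la^{j-i}$. Put $M=\max(1,\max_x1/\lam_x)$, which is $o(\sqrt q)$. Lemma~\ref{projection}(i) gives $|a|\le CM$. If $l=i+1$ then $j-i\ge2$ and the contribution is at most $CM^{j-2}\lam|a|^2$. Otherwise $2\le l\le i$ and it is at most $CM^{j-2}$. Thus
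$$
|\kappa_j|\le CM^{j-2}(q+\|a\|^2)=o(s^j).
$$
The same formulas bound each $\kappa_j(\theta)$ by a power of $N$ when $\|\operatorname{Im}\theta\|_\infty\le\rho$. Lemma~\ref{moments} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{mean}]
For a polynomial $A$ in the variables $w_x$, define
$$
\ee A:=\int_\TT A(e^{if}-1)e^{\Phi(f)}df\Big/\int_\TT e^{\Phi(f)}df .
$$
Each such $A$ equals $\widehat T$ for a polynomial $T$, because falling factorials of $Y_x$ transform to powers of $\lam_xe^{i\theta_x}$. By~\eqref{inversion} and Theorem~\ref{mixture}, if $A$ is a monomial of degree $j$ then $\ee A$ differs from $\nn A(w)$ by less than any power of $1/N$. In particular, $\ee A=O(b^{-j/2})$.

Integration by parts on $\TT$, in the direction $\Gamma_x$, gives the exact identity
\begin{equation}\label{parts}
\ee\,(Pw)_xA=-\sum\nolimits_y\Gamma_{xy}\,\ee\,(1+w_y)\,\partial A/\partial w_y .
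\end{equation}
Because $\Theta\in\MM_\CC$ we have $\bar Pw=\bar P(w-i\Theta)$. Also $w_y-i\Theta_y=\sum_{l=2}^{L}(-w_y)^l/l+O(|\Theta_y|^{L+1})$ for each fixed~$L$. For a monomial $A$ of degree $j-1$, Lemma~\ref{projection}(i) now gives
\begin{multline}\label{recursion}
\ee\,w_xA=-\sum_y\Gamma_{xy}\,\ee\,(1+w_y)\frac{\partial A}{\partial w_y}\\
+\sum_{l=2}^L\frac{(-1)^l}l\,\ee\,(\bar Pw^l)_xA+O(b^{-(j+L)/2}).
\end{multline}

Substitute this equation repeatedly into itself. Say that a term has order $i+j/2$ if it involves a monomial of degree $j$ and has collected $i$ factors $\Gamma_{xy}$ from the first sum. The terms of order $t$ contribute $O(b^{-t})$, because the first sum has a bounded number of nonzero summands and $\bar P$ has bounded absolute row sums. A substitution either raises the order by at least $1/2$, or keeps it fixed and lowers the degree by two. After a bounded number of rounds, every term of order less than $L/2$ has degree zero. Such a term is explicit, and its order is an integer. With~\eqref{Xhat} and $L=2\ell$, this proves the last assertion of the Theorem.

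The first few rounds give
\begin{align*}
\bar w:=\ee w&=-\tfrac12\bar Pg+O(b^{-2}),\\
\ee\,w_x^2w_y^2&=g_xg_y+2\Gamma_{xy}^2+O(b^{-3}),
\end{align*}
uniformly in the cells, and $\ee A=O(b^{-3})$ for monomials of degree five. Identity~\eqref{parts} shows that $P\bar w=0$, whence $\sum_x\bar w_x=\ip r{\bar w}$. It also shows that $\ee\ip{Pw}w=-d-\ip g{\bar w}$. Thus, by~\eqref{Xhat},
$$
\QQ X^2=q-d+\ip r{\bar w}-\ip g{\bar w}+\ee\ip{\bar Pw}{\bar Pw}.
$$
Up to an error $O(\nu b^{-3})$, the last term equals
$$
\tfrac14\ee\ip{w^2}{\bar Pw^2}=\tfrac14\|\bar Pg\|^2+\tfrac12\|g\|^2-\tfrac12\sum\nolimits_{x,y}\lam_x\lam_y\Gamma_{xy}^3+O(\nu b^{-3}).
$$
Substitute for $\bar w$ to get the asserted formula.
\end{proof}

As a check, for the fitted independence model in a two-way table we have $g\in\MM$ and $B=(q-d)/\nu$. The exact conditional mean is known to be $(q-d)\nu/(\nu-1)$.

\begin{proof}[Proof of Corollary~\ref{threshold}]
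By Lemma~\ref{mle} we may condition on margins for which $\lam_x/\mu_x\to1$ uniformly. Then $b$ is of order $n\bar\mu$, and Theorems \ref{pearson} and~\ref{mean} apply.

The marginal slices are lines. Write $S_F(x)$ for the $k$ lines through $x$, and put
$$
b_F(x)=\lam(S_F(x)),\qquad \Gamma^0_x=\sum\nolimits_F1_{S_F(x)}/b_F(x).
$$
Decompose $f\in\MM$ as in Lemma~\ref{projection}(ii). Then $\ip f{\Gamma^0_x-\Gamma_x}$ is the sum, over $F\ne F'$, of the $\lam$-weighted average of $f_F$ along $S_{F'}(x)$. The $n$ cells of that line lie in distinct $F$-slices, so the square of the average is at most $C\|f_F\|^2/(nb)$. Consequently
$$
\|\Gamma_x-\Gamma^0_x\|^2\le C/(nb).
$$
Two of the lines meet only at $x$, and $\lam_x\le Cb/n$. It follows that
\begin{align*}
g_x=\|\Gamma_x-\Gamma_x^0\|^2+2\Gamma^0_{xx}-\|\Gamma^0_x\|^2&=\sum\nolimits_Fb_F(x)^{-1}+O(1/(nb)),\\
\sum\nolimits_y\lam_y\Gamma_{xy}^3&=\sum\nolimits_Fb_F(x)^{-2}+O(n^{-1/2}b^{-2}),
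\end{align*}
the second line by Cauchy--Schwarz and Lemma~\ref{projection}(iii). The main term in the first line belongs to $\MM$, so $\|\bar Pg\|_\infty=O(1/(nb))$. As $\ip rg=\ip r{\bar Pg}$, Theorem~\ref{mean} becomes
$$
\QQ X^2-(n-1)^k=\frac12\sum_x\sum_{F\ne F'}\frac{\lam_x}{b_F(x)b_{F'}(x)}+O\Bigl(\frac{n^{k-2}}{\bar\mu}(n^{-1/2}+\eps)\Bigr),
$$
where $\eps:=\bar\mu\|r\|_\infty=O(1)$. Also $\|r\|^2=O(q\eps^2/\bar\mu)$.

In case (i) we have $\bar\mu\to\infty$, so $s^2\sim2n^k$, and the bias is $O(n^{k-2}/\bar\mu)=o(s)$. In case (ii), $r=\bar P(1/\lam-1/\bar\mu)$, so $\eps\to0$. Again $s^2\sim2n^k$, and the bias is asymptotic to $\binom k2n^{k-2}/\bar\mu$. The critical value of the test is $(n-1)^k+(z_\alpha+o(1))s$. Both assertions follow from Theorem~\ref{pearson}.
\end{proof}

Now consider a general $T=\sum_xT_x(Y_x)$, with real summands of polynomial growth. Remove its linear regression on the margins by defining
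$$
a_x:=\cov(T_x,Y_x)/\lam_x,\qquad R_x:=T_x-\PP T_x-(Pa)_x(Y_x-\lam_x).
$$
On the conditioning event, $T$ and $\sum_xR_x$ differ by a constant. Our Lyapunov condition involves the weights $V_x:=\exp(v_x/4)$, where $v_x:=(Y_x-\lam_x)^2/(1+\lam_x+Y_x)$. The Chernoff bounds for the Poisson distribution give $\PP\{v_x>t\}\le2e^{-t/2}$, so that $\PP(1+v_x)^jV_x\le C$ for each fixed~$j$.

\begin{theorem}\label{additive}
Suppose \eqref{A1}--\eqref{A3} hold and $\max_x\lam_x=o(b)$. Suppose $s_T^2:=\sum_x\PP R_x^2$ is positive, and that $\sum_x\PP|R_x|^jV_x$ is $O(s_T^2)$ for $j=2$ and $o(s_T^j)$ for each $j\ge3$. Then, under $\QQ$, the variable $(T-\QQ T)/s_T$ converges to $N(0,1)$ with all its moments.
\end{theorem}

\begin{proof}
Choose $\rho\to0$ so that $\max_x\lam_x=o(\rho^2b)$ as well. We apply Lemma~\ref{moments} to $\sum_xR_x$, with $\zeta=0$.

Suppose $|\operatorname{Im}t|\le1/20$ and put $\omega=|t|\sqrt{1+\lam_x}$. From $L_x(t)=\exp(it(Y_x-\lam_x)-\lam_x\varphi(t))$ and $|Y_x-\lam_x|\le v_x+\sqrt{2v_x(1+\lam_x)}$ we get
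\begin{equation}\label{Lbound}
|L_x(t)|\le\exp(v_x/10+11\omega^2),\qquad|L_x(t)-1|\le C\omega e^{12\omega^2}V_x .
\end{equation}
By periodicity we may take $|t|\le4$ in the first bound. It shows that $|\kappa_j(\theta)|/s_T^j\le C\sqrt q\exp(C\max_x\lam_x)$, which is the first requirement of the Lemma.

Write $\eps_x$ for the value of $\omega e^{12\omega^2}$ at $t=\Theta_x$. By Theorem~\ref{mixture}(ii), $\eps_x=o(1)$ uniformly in~$x$. By~\eqref{Lbound} and H\"older's inequality, passing from $0$ to $\Theta_x$ changes the $j$th cumulant of $R_x$ by at most $C\eps_x(1+\eps_x)^{j-1}\PP|R_x|^jV_x$. Summation gives $\kappa_2(\Theta)=s_T^2+o(s_T^2)$ and $\kappa_j(\Theta)=o(s_T^j)$ for $j\ge3$.

For $\kappa_1$, expand $L_x=\sum_lw_x^lC_l(Y_x)/l!$ in Charlier polynomials. They are orthogonal under $\PP$, with $C_1=Y_x-\lam_x$ and $\PP C_l^2=l!\lam_x^l$. Hence
$$
\PP|\partial L_x/\partial w_x-C_1|^2\le2\lam_x^2|w_x|^2\exp(\lam_x|w_x|^2).
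$$
As $\PP R_xC_1=\lam_x(\bar Pa)_x$, the Cauchy--Schwarz inequality gives
$$
|\partial\kappa_1/\partial\theta_x-i\lam_x(\bar Pa)_x|^2\le C\eps_x^2\lam_x\PP R_x^2\qquad\text{at }\theta=\Theta.
$$
The vector $\bar Pa$ is orthogonal to $\MM_\CC$, in which $\Theta$ moves. The gradient of $\kappa_1(\Theta)$ with respect to $\xi$ therefore has squared length at most $C\sum_x\eps_x^2\PP R_x^2=o(s_T^2)$. The Poincar\'e inequality finishes the argument.
\end{proof}

\begin{corollary}
Suppose \eqref{A1} and~\eqref{A3} hold, $\lam$ is balanced, $\log\lam\in\MM$, $\min_in_i\to\infty$ and $\nu^2/q\to\infty$. Then the conclusion of Theorem~\ref{additive} holds for the deviance, which has $T_x=2(Y_x\log(Y_x/\lam_x)-Y_x+\lam_x)$.
\end{corollary}

\begin{proof}
Each marginal slice has at least $\min_in_i$ cells, so $\max_x\lam_x=o(b)$. Put $\bar\lam=\nu/q$. The forward second difference of $T_x$ at $y$ is at least $2/(y+2)$. By Jensen's inequality $\PP R_xC_2\ge2\lam_x^2/(\lam_x+2)$, and so $s_T^2\ge cq\min(1,\bar\lam^2)\to\infty$. It remains to show that $\PP|R_x|^jV_x\le C\min(1,\bar\lam^2)$ for $j\ge2$.

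If $\bar\lam\ge1$, use $0\le T_x\le2(Y_x-\lam_x)^2/\lam_x$. With Lemma~\ref{projection}(i) it gives $\|Pa\|_\infty\le C\bar\lam^{-1/2}$ and $|R_x|\le C(1+v_x)^2$. If $\bar\lam<1$, replace $T_x$ by $2Y_x\log Y_x$, which leaves $R_x$ unchanged because $\log\lam\in\MM$. Then $\|Pa\|_\infty\le C\bar\lam$ and $|R_x|\le C(Y_x(Y_x-1)+\bar\lam Y_x+\bar\lam^2)$. In each case the required bound follows.
\end{proof}

\section{Proof of Theorem~\ref{mixture}}\label{delicate}

We first find a polynomial change of variable that works near the origin. We then extend it to the torus and show that the rest of the torus is negligible. The constants $c_1$, $c_2$ and $\rho_0$ will be chosen small, and $C_0$ will be chosen last.

For a power series $A=\sum_\alpha A_\alpha f^\alpha$ in the variables $(f_x)_{x\in\XX}$, define
$$
|A|_\rho:=\sum\nolimits_\alpha|A_\alpha|\rho^{|\alpha|}.
$$
This norm is submultiplicative, and it bounds $|A(f)|$ for $\|f\|_\infty\le\rho$. Write $\partial_x$ for $\partial/\partial f_x$. The operator $E:=\sum_xf_x\partial_x$ multiplies each monomial by its degree, and $\rho\sum_x|\partial_xA|_\rho=|EA|_\rho$.

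\begin{lemma}\label{transport}
There is a complex polynomial $u$ such that, with $\psi:=\Gamma\nabla u$ and $H:=\nabla^2u$,
\begin{enumerate}
\item[(i)] $|\partial_xu|_\rho\le\rho^2\lam_x$ and $\sum_y|H_{xy}|_\rho\le\rho\lam_x$, and $\sum_{y,z}|\partial_x\partial_y\partial_zu(f)|\le3\lam_x$ for $\|f\|_\infty\le\rho/2$;
\item[(ii)] for some complex constant $\beta_0$, and all $f\in\MM$ with $\|f\|_\infty\le\rho/2$,
$$
e^{\Phi(f+\psi(f))}\det(I+\Gamma H(f))=\exp\bigl(\beta_0-\tfrac12\|f\|^2+O(e^{-c\rho^2b})\bigr);
$$
\item[(iii)] $\|\psi(0)\|_\infty\le C/b$ and $\|\psi(0)\|^2\le Cd/b$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $D=\lfloor c_1\rho^2b\rfloor$. Let $\bb$ be the compact convex set of polynomials $u$, of degree at most $D$ and with no constant term, for which $|\partial_xEu|_\rho\le\rho^2\lam_x$ for every~$x$.

As $\partial_xE=(E+1)\partial_x$, each $u\in\bb$ satisfies the first two bounds in~(i), and also
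$$
\sum\nolimits_{y,z}|\partial_x\partial_y\partial_zu|_\rho\le D\lam_x .
$$
The third bound in (i) follows from the first, because $j(j-1)2^{2-j}\le3$ for all integers $j\ge0$. By Lemma~\ref{projection}, $|\psi_x|_\rho\le K\rho^2$, and the norms of the entries in each row of $\Gamma H$ sum to at most $K\rho\le1/2$. Thus $\log(I+\Gamma H)$ is defined by its series, and the entries of $\Xi:=(I+\Gamma H)^{-1}\Gamma$ have norm at most $2K/b$.

Write $G(\theta)=\Phi(\theta)+\frac12\ip\theta\theta$, so that $\partial G/\partial\theta_x=i\lam_x\varphi(\theta_x)$. Define
$$
\rr u:=G(f+\psi)-\tfrac12(\nabla u)^{\mathsf T}\Gamma\nabla u+\tr\log(I+\Gamma H).
$$
For $f\in\MM$ we have $\ip f\psi=Eu$ and $\ip\psi\psi=(\nabla u)^{\mathsf T}\Gamma\nabla u$. The left side of (ii) therefore equals
\begin{equation}\label{ReU}
\exp\bigl(-\tfrac12\|f\|^2+\rr u-Eu\bigr).
\end{equation}

With $\varphi$ applied cell by cell, differentiation gives
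\begin{equation}\label{dR}
\partial_x\rr u=i\lam_x\varphi(f_x+\psi_x)+\sum_yH_{xy}\bigl(iP\varphi(f+\psi)-\psi\bigr)_y+\sum_{y,z}\Xi_{yz}\,\partial_x\partial_y\partial_zu .
\end{equation}
For small $\rho_0$ we have $|\varphi(f_x+\psi_x)|_\rho\le\frac23\rho^2$. Hence, if $c_1$ and $\rho_0$ are at most $1/(12K)$,
$$
|\partial_x\rr u|_\rho\le\lam_x\bigl(\tfrac23\rho^2+2K\rho^3+2KD/b\bigr)\le\rho^2\lam_x .
$$
Let $\Pi$ keep only the terms of degrees $1,\dots,D$. We have shown that the continuous map $u\mapsto E^{-1}\Pi\rr u$ sends $\bb$ into itself. By Brouwer's theorem it has a fixed point~$u$.

For that $u$, the series $\rr u-Eu$ is a constant $\beta_0$ plus the terms of $\rr u$ with degree greater than~$D$. Those terms have total norm at most $\rho\sum_x|\partial_x\rr u|_\rho\le\nu$. For $\|f\|_\infty\le\rho/2$ their sum is at most $\nu2^{-D}\le e^{-c\rho^2b}$ in modulus. Assertion (ii) follows from~\eqref{ReU}.

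Before proving (iii), note a consequence of (i) and the symmetry of $H$. By Schur's test, for $\|f\|_\infty\le\rho$,
\begin{equation}\label{schur}
\text{the matrix $(H_{xy}(f)/\lam_x)$ has norm at most $\rho$ for both $\|\cdot\|$ and $\|\cdot\|_\infty$.}
\end{equation}
Define $a_x=\partial_xu(0)/\lam_x$, so that $\psi(0)=Pa$. Let $\lam_xt_x$ be the value at $f=0$ of the last sum in~\eqref{dR}. At the fixed point, $\partial_xu(0)=\partial_x\rr u(0)$. From \eqref{dR} and~\eqref{schur} we get $\|a\|\le C\rho\|a\|+\|t\|$, and hence $\|a\|\le2\|t\|$. The same holds for $\|\cdot\|_\infty$.

By (i), $\|t\|_\infty\le6K/b$. Also $\Xi_{yz}=\ip{\Gamma_y}{(I+\Gamma H)^{-1}\Gamma_z}$, which by~\eqref{schur} is at most $2\sqrt{g_yg_z}\le g_y+g_z$ in modulus. Consequently
$$
\sum\nolimits_x\lam_x|t_x|\le2\sum\nolimits_yg_y\sum\nolimits_{x,z}|\partial_x\partial_y\partial_zu(0)|\le6\sum\nolimits_y\lam_yg_y=6d,
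$$
and $\|t\|^2\le36Kd/b$. Assertion (iii) follows.
\end{proof}

Choose a smooth real function $\sigma$ with period $2\pi$ for which $\sigma(t)=t$ when $|t|\le\rho/4$, and
$$
|\sigma|\le\rho/2,\qquad|\sigma'|\le1,\qquad|\sigma''|\le C/\rho .
$$
Apply it cell by cell, and define $\Psi(f):=\psi(\sigma(f))$ for all $f\in\RR^\XX$. Then
$$
\Psi'(f)=\Gamma H(\sigma(f))\Sigma\qquad\text{where }\Sigma:=\diag(\sigma'(f_x)).
$$
Assertion (i) of the Theorem follows from Lemma~\ref{transport} and~\eqref{schur}. For (ii), note that a monomial of degree $j\ge1$ in the variables $\sigma(\xi_y)$ is bounded by $\rho^{j-1}|\xi_y|$, for any $y$ that occurs in it. As $|\psi_x|_\rho\le K\rho^2$ and $\var\xi_y\le K/b$, the $L^p$ norm of $\Psi_x(\xi)-\psi_x(0)$ is at most $C\rho\sqrt{p/b}$. Lemma~\ref{transport}(iii) takes care of $\psi_x(0)$.

It remains to prove (iii). The integrand in~\eqref{inversion} defines a holomorphic form of top degree on $\MM_\CC/(\MM\cap2\pi\ZZ^\XX)$, and such a form is closed. Stokes's theorem, applied to the homotopy $f\mapsto f+t\Psi(f)$, gives
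\begin{equation}\label{deformed}
\PP\,T(Y)\{Y\in\lam\oplus\LL\}=\int_\TT\widehat T(f+\Psi(f))\,W(f)\,df,
\end{equation}
where
$$
W(f):=e^{\Phi(f+\Psi(f))}\det(I+\Psi'(f)).
$$
The determinant is the same on $\MM_\CC$ as on $\CC^\XX$, because the range of $\Psi'(f)$ lies in~$\MM_\CC$. It is nonzero, because $\Psi'(f)$ has absolute row sums at most $1/2$.

In the next Lemma, $|f_x|$ denotes distance from $2\pi\ZZ$.

\begin{lemma}\label{confine}
Under the probability measure on $\TT$ with density proportional to $|W|$, the set $\{\|f\|_\infty>\rho/4\}$ has measure at most $e^{-c\rho^2b}$.
\end{lemma}

\begin{proof}
Write
$$
U(f):=-\log|W(f)|=\sum\nolimits_x\lam_x(1-\cos f_x)+U_1(f).
$$
Both $U$ and $U_1$ are smooth periodic functions on the whole of $\RR^\XX$. The derivative $-\partial_xU_1$ is the real part of
\begin{multline*}
\lam_x\bigl(\varphi'(f_x+\Psi_x)-\varphi'(f_x)\bigr)+\sigma'(f_x)\sum\nolimits_yH_{xy}\,\bigl(P\varphi'(f+\Psi)\bigr)_y\\
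+\tr\bigl((I+\Psi')^{-1}\Gamma\,\partial_x(H\Sigma)\bigr),
\end{multline*}
with $H$ evaluated at $\sigma(f)$. The first term is at most $C\lam_x\rho^2$ in modulus, and the second at most $C\lam_x\rho(\|f\|_\infty+\rho^2)$. In the third, the entries of $(I+\Psi')^{-1}\Gamma$ are bounded by $2K/b$, and the moduli of the entries of $\partial_x(H\Sigma)$ sum to at most $C\lam_x$, by Lemma~\ref{transport}(i). As $1/b\le\rho^2$,
\begin{equation}\label{dU}
|\partial_xU_1(f)|\le C\lam_x\rho(\rho+\|f\|_\infty)\qquad\text{and}\qquad|\partial_xU(f)|\le C\lam_x .
\end{equation}

Put $\delta=c_2\rho$ and $\TT_S=\MM_S(\RR/2\pi\ZZ)$. Call $f\in\TT$ \emph{stable} if
$$
U(f)\le U_S(f)+\delta^2\lam(S)\quad\text{for every slice $S$, where }U_S(f):=\min_{\eta\in\TT_S}U(f+\eta).
$$
We show that stable points are small, and then that most points are stable.

Suppose $f$ is stable and $\eta\in\TT_S$, with $\|f+\eta\|_\infty\le2^k\|f\|_\infty$. Represent $f$ and $f+\eta$ by vectors in $(-\pi,\pi]^\XX$. They differ only on $S$. Integrate the first bound in~\eqref{dU} along the segment that joins them. With $\beta:=\rho(\rho+\|f\|_\infty)$, stability gives
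$$
\frac2{\pi^2}\,e_S(f)^2\le\frac12e_S(f+\eta)^2+C\beta\bigl(e_S(f)+e_S(f+\eta)\bigr)+\delta^2 .
$$
Thus $e_S(f)\le C(e_S(f+\eta)+\beta+\delta)$. Lemma~\ref{local} now yields
$$
\|f\|_\infty\le C(\rho^2+\rho\|f\|_\infty+c_2\rho),
$$
which forces $\|f\|_\infty\le\rho/4$ if $\rho_0$ and $c_2$ are small enough.

Next fix a slice $S$ that contains $m\ge1$ marginal slices. (If it contains none, it imposes no condition.) Then $b\le\lam(S)$ and $mb\le2^k\lam(S)$. The uniform distribution on $\TT_S$ is the distribution of $\sum_{j\le m}t_j1_{S_j}$ for independent uniform angles~$t_j$. By~\eqref{dU}, changing each $t_j$ by at most $c\delta^2$ changes $U$ by at most $\delta^2\lam(S)/2$. Average over the cosets of $\TT_S$, on which $U_S$ is constant, to get
$$
\int_\TT e^{-U}\ge(c\delta^2)^me^{-\delta^2\lam(S)/2}\int_\TT e^{-U_S}.
$$
The integral of $e^{-U}$ over $\{U>U_S+\delta^2\lam(S)\}$ is at most $e^{-\delta^2\lam(S)}\int_\TT e^{-U_S}$. That set therefore has probability at most
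$$
\exp\Bigl(-\lam(S)\Bigl(\frac{\delta^2}2-\frac{2^k}b\log\frac1{c\delta^2}\Bigr)\Bigr)\le e^{-\delta^2b/4}.
$$
The last step holds for large $C_0$, because then $\delta^{-2}\le b\le N$ and $\delta^2b\ge c_2^2C_0\log N$. There are at most $2^kq$ slices. Sum over them to complete the proof.
\end{proof}

Suppose $f\in\TT$ has $\|f\|_\infty\le\rho/4$, and take its representative in $[-\rho/4,\rho/4]^\XX$. If $J$ is contained in no member of $\FF$, each mixed difference $\Delta_J$ of that representative is a multiple of $2\pi$ with modulus at most $2^k\rho/4$. For small $\rho_0$ it must be zero. The representative therefore lies in $\MM$, and we may identify this part of $\TT$ with the box $\{f\in\MM:\|f\|_\infty\le\rho/4\}$.

On the box $\Psi$ agrees with $\psi$, so Lemma~\ref{transport}(ii) gives
$$
W(f)=e^{\beta_0-\|f\|^2/2}\bigl(1+O(e^{-c\rho^2b})\bigr).
$$
By Lemma~\ref{confine}, the integral of $|W|$ off the box is at most $O(e^{-c\rho^2b})$ times its integral over the box. The $\nn$ measure of the complement of the box is at most $2q\exp(-\rho^2b/(32K))$. Hence, for a nonzero constant $Z_0$ that does not depend on $T$, the right side of~\eqref{deformed} equals
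$$
Z_0\Bigl(\nn\,\widehat T(\Theta)+O(e^{-c\rho^2b})\sup\{|\widehat T(\theta)|:\|\operatorname{Im}\theta\|_\infty\le\rho\}\Bigr).
$$
The case $T\equiv1$ shows that $\PP\{Y\in\lam\oplus\LL\}=Z_0(1+O(e^{-c\rho^2b}))$, which is not zero. Take the ratio, and decrease $c$, to obtain assertion (iii) of Theorem~\ref{mixture}.\qed

\section*{References}
\begingroup\small\parindent0pt\parskip2pt
\def\refitem{\par\hangindent1.5em\hangafter1\relax}

\refitem Achlioptas, D. and A. Naor (2005). The two possible values of the chromatic number of a random graph. \emph{Ann. of Math.} 162, 1335--1351.

\refitem Alexandru, A., G. Ba\c sar, P. F. Bedaque and N. C. Warrington (2022). Complex paths around the sign problem. \emph{Rev. Mod. Phys.} 94, 015006.

\refitem Barvinok, A. and J. A. Hartigan (2010). Maximum entropy Edgeworth estimates of the number of integer points in polytopes. arXiv:0910.2497.

\refitem Diaconis, P. and B. Sturmfels (1998). Algebraic algorithms for sampling from conditional distributions. \emph{Ann. Statist.} 26, 363--397.

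\refitem Fienberg, S. E. and A. Rinaldo (2012). Maximum likelihood estimation in log-linear models. \emph{Ann. Statist.} 40, 996--1023.

\refitem Gardiner, C. W. and S. Chaturvedi (1977). The Poisson representation. I. A new technique for chemical master equations. \emph{J. Stat. Phys.} 17, 429--468.

\refitem Gromov, M. (2010). Singularities, expanders and topology of maps. Part 2. \emph{Geom. Funct. Anal.} 20, 416--526.

\refitem Guionnet, A. and D. Shlyakhtenko (2014). Free monotone transport. \emph{Invent. Math.} 197, 613--661.

\refitem Haberman, S. J. (1974). \emph{The Analysis of Frequency Data}. University of Chicago Press.

\refitem Haberman, S. J. (1977). Log-linear models and frequency tables with small expected cell counts. \emph{Ann. Statist.} 5, 1148--1169.

\refitem Hartigan, J., D. Pollard and S. Tatikonda (2011). Conditioned Poisson distributions and the concentration of chromatic numbers. arXiv:1107.3818.

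\refitem Isaev, M. (2025). A tail bound for cumulant series for complex functions of independent random variables. arXiv:2508.16952.

\refitem Koehler, K. J. (1986). Goodness-of-fit tests for log-linear models in sparse contingency tables. \emph{J. Amer. Statist. Assoc.} 81, 483--493.

\refitem Kuperberg, G., S. Lovett and R. Peled (2017). Probabilistic existence of regular combinatorial structures. \emph{Geom. Funct. Anal.} 27, 919--972.

\refitem Linial, N. and R. Meshulam (2006). Homological connectivity of random 2-complexes. \emph{Combinatorica} 26, 475--487.

\refitem L\"uscher, M. (2010). Trivializing maps, the Wilson flow and the HMC algorithm. \emph{Comm. Math. Phys.} 293, 899--919.

\refitem McCullagh, P. (1985). On the asymptotic distribution of Pearson's statistic in linear exponential-family models. \emph{Internat. Statist. Rev.} 53, 61--67.

\refitem McCullagh, P. (1986). The conditional distribution of goodness-of-fit statistics for discrete data. \emph{J. Amer. Statist. Assoc.} 81, 104--107.

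\refitem Morris, C. (1975). Central limit theorems for multinomial sums. \emph{Ann. Statist.} 3, 165--188.

\refitem Osius, G. and D. Rojek (1992). Normal goodness-of-fit tests for multinomial models with large degrees of freedom. \emph{J. Amer. Statist. Assoc.} 87, 1145--1152.

\refitem Peccati, G. and M. S. Taqqu (2011). \emph{Wiener Chaos: Moments, Cumulants and Diagrams}. Springer.

\refitem Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Math. 1206, 167--241. Springer.

\refitem Sj\"ostrand, J. and W.-M. Wang (1999). Supersymmetric measures and maximum principles in the complex domain. Exponential decay of Green's functions. \emph{Ann. Sci. \'Ecole Norm. Sup.} 32, 347--414.
\par\endgroup

\end{document}
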